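# Inertia of Affine Constraints and the Rank of Positive Semidefinite Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be an affine space of real symmetric $n\times n$ matrices which meets the positive semidefinite cone $\mathcal K_n$ in a non-empty bounded set. For each symmetric matrix orthogonal to $\mathcal A$, count its non-positive eigenvalues. Let $\nu_1<\dots<\nu_k$ be the counts below $n$ that occur, and put $\nu_i=\infty$ for $i>k$. We prove that if $r\ge1$ and $\operatorname{codim}\mathcal A\le r+1+\nu_1+\dots+\nu_r$, then $\mathcal K_n\cap\mathcal A$ contains a matrix of rank at most $r$, except possibly when equality holds, $k=r$ and $rn=2(\nu_1+\dots+\nu_r)$. Barvinok's bound $\binom{r+2}{2}$ is the worst case $\nu_i=i$. In particular, if any $t$ vectors lie in the null space of some matrix from $\mathcal K_n\cap\mathcal A$ and $n\ne r+2t+1$, then codimension $\binom{r+2}{2}+rt$ is allowed. This is optimal up to an additive term depending only on $t$.

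*Key words and phrases.* positive semidefinite matrices, rank, inertia, quadratic maps, semidefinite programming.

## 1. Introduction

We write $Sym_n$ for the space of real symmetric $n\times n$ matrices, with the scalar product $\operatorname{tr}(QX)$, and $\mathcal K_n$ for the positive semidefinite cone in it. The classical bounds on the rank of a positive semidefinite solution to a linear system depend only on the number of equations. Part (a) below is the Barvinok–Pataki bound, see [Barvinok 1995] and [Pataki 1998]. Part (b) is the main theorem of [Barvinok 2001].

**(1.1) Theorem.** *Let $r\ge1$. An affine subspace $\mathcal A\subset Sym_n$ which meets $\mathcal K_n$ contains a positive semidefinite matrix of rank at most $r$ in each of the following cases:*

*(a) $\operatorname{codim}\mathcal A<\binom{r+2}{2}$;*

*(b) $\operatorname{codim}\mathcal A=\binom{r+2}{2}$, $n\ge r+2$ and $\mathcal K_n\cap\mathcal A$ is bounded.*

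With no further information on $\mathcal A$, neither bound can be raised. We show that (b) is the worst case of a bound governed by the inertia of the equations. Let
$$\mathcal A^\perp=\{Q\in Sym_n:\ \operatorname{tr}(QX)=0\ \text{ for all }X\in\mathcal A\}$$
be the space of homogeneous equations valid on $\mathcal A$. The *index* $\nu(Q)$ is the number of non-positive eigenvalues of $Q$, counted with multiplicity. The *indices of a set* $\Gamma\subset Sym_n$ are the distinct values $\nu_1<\dots<\nu_k$ smaller than $n$ which $\nu$ takes on $\Gamma$. We put $\nu_i=\infty$ for $i>k$.

**(1.2) Theorem.** *Let $r\ge1$, and let $\mathcal A\subset Sym_n$ be an affine subspace for which $\mathcal K_n\cap\mathcal A$ is non-empty and bounded. Let $\nu_1<\dots<\nu_k$ be the indices of $\mathcal A^\perp$, and assume that*
$$\operatorname{codim}\mathcal A\ \le\ r+1+\nu_1+\dots+\nu_r.\tag{1.2.1}$$
*Then $\mathcal K_n\cap\mathcal A$ contains a matrix of rank at most $r$, except possibly when (1.2.1) is an equality, $k=r$ and $rn=2(\nu_1+\dots+\nu_r)$.*

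The case $0\in\mathcal A$ is trivial. Otherwise $\mathcal A^\perp$ contains no positive definite matrix, so $\nu_i\ge i$ and the right-hand side of (1.2.1) is at least $\binom{r+2}{2}$. It equals $\binom{r+2}{2}$ only if $\nu_i=i$ for all $i\le r$, and then the exceptional size is $n=r+1$. So Theorem 1.2 contains Theorem 1.1(b), and it allows more equations for every other sequence $\nu_1,\dots,\nu_r$. If $k<r$, it allows any number of equations.

Section 2 gives a geometric application and examples of sharpness. The proof is in Section 3. In Section 4 we extend theorems of Bohnenblust, of Au-Yeung and Poon, and of Yuan.

**Earlier work.** As explained in [Barvinok 2001], Theorem 1.1(b) is equivalent to results of Bohnenblust, [Friedland and Loewy 1976] and [Au-Yeung and Poon 1979]. An algorithm for finding the low-rank matrix approximately is given in [Ai, Huang and Zhang 2008]. In [Im and Wolkowicz 2021], bound (a) is strengthened by means of the singularity degree, which helps when $\mathcal A$ misses the interior of $\mathcal K_n$. A metric condition for a solution of rank one is found in [Barvinok and Rudelson 2022].

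Closest to Theorem 1.2 is the work of [Agrachev 1990] and [Agrachev and Lerario 2012], where intersections of real quadrics are studied by filtering a space of forms by the index. By Corollary 3 of the latter paper, $m$ quadratic forms have a non-trivial common zero if all their linear combinations have index at least $m$. Applied to $r$-fold direct sums, this gives rank at most $r$ in our setting when $\operatorname{codim}\mathcal A\le r\nu_1+1$. The right-hand side of (1.2.1) exceeds this number by at least $\binom{r+1}{2}$, and it exceeds $\binom{r+2}{2}$ by at least $r(\nu_1-1)$. A related local count, with the same term $\binom{r+1}{2}$, appears in Theorem 3.4 of [Boumal, Voroninski and Bandeira 2020]. Under a smoothness assumption, it bounds the number of negative eigenvalues of the dual matrix at a second-order critical point of rank $r$.

The index filtration and the duality behind Lemma 3.2 below come from the papers of Agrachev and Lerario. For $r=1$, Theorem 1.2 is essentially contained in their spectral sequence. The new step, which handles $r\ge2$, is to use the filtration for all the ranks $0,1,\dots,r$ at once and to compare the results.

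## 2. An Application to Flexible Configurations

Matrices of rank at most $r$ in $\mathcal K_n$ are the Gram matrices of configurations $v_1,\dots,v_n\in\mathbb R^r$. Thus $\mathcal A$ is a system of affine conditions on squared distances and scalar products. A vector $u=(u_1,\dots,u_n)$ lies in the null space of the Gram matrix exactly when $u_1v_1+\dots+u_nv_n=0$.

For an integer $t\ge0$, we call $\mathcal A$ *$t$-flexible* if any $t$ vectors of $\mathbb R^n$ lie in the null space of some $X\in\mathcal K_n\cap\mathcal A$. In other words, the conditions remain realizable in some Euclidean space after any $t$ linear relations are imposed on the configuration. For $t=0$ this just says that $\mathcal K_n\cap\mathcal A\neq\emptyset$.

In the two reformulations below, $\mathcal K_n\cap\mathcal A$ is non-empty and bounded, and $0\notin\mathcal A$.

**(2.1) Homogeneous reformulation.** The space $\mathcal A^\perp$ is the orthogonal complement of the linear span of $\mathcal A$, so
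$$\dim\mathcal A^\perp=\operatorname{codim}\mathcal A-1.$$
*Every non-zero $X\in\mathcal K_n$ orthogonal to $\mathcal A^\perp$ has a positive multiple in $\mathcal A$.* To see this, fix $X_0\in\mathcal K_n\cap\mathcal A$ and write $X=\tau X_0+D$ with $D$ parallel to $\mathcal A$. If $\tau\le0$, then $D=X-\tau X_0$ is a non-zero element of $\mathcal K_n$, and $\mathcal K_n\cap\mathcal A$ contains the ray from $X_0$ in the direction $D$. This contradicts boundedness. Hence $\tau>0$ and $X/\tau\in\mathcal A$.

**(2.2) Reformulation of flexibility.** *The space $\mathcal A$ is $t$-flexible if and only if $\nu(Q)\ge t+1$ for all $Q\in\mathcal A^\perp$.*

Let $\mathcal A$ be $t$-flexible and let $\nu(Q)\le t$. Choose $X\in\mathcal K_n\cap\mathcal A$ annihilating the eigenvectors of $Q$ with non-positive eigenvalues. Then $X\ne0$ and $Q$ is positive definite on the range of $X$. So $\operatorname{tr}(QX)>0$ and $Q\notin\mathcal A^\perp$.

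Conversely, let $\nu\ge t+1$ on $\mathcal A^\perp$, and let $V$ be the orthogonal complement of $t$ given vectors. Then $\dim V\ge n-t\ge1$, and no $Q\in\mathcal A^\perp$ is positive definite on $V$. By the separation theorem, some non-zero $X\in\mathcal K_n$ with range in $V$ is orthogonal to $\mathcal A^\perp$. By Section 2.1, it can be scaled into $\mathcal A$.

**(2.3) Theorem.** *Let $r\ge1$ and $t\ge0$. Let $\mathcal A\subset Sym_n$ be a $t$-flexible affine subspace for which $\mathcal K_n\cap\mathcal A$ is bounded and*
$$\operatorname{codim}\mathcal A\le\binom{r+2}{2}+rt.$$
*In the case of equality, assume also that $n\ne r+2t+1$. Then $\mathcal K_n\cap\mathcal A$ contains a matrix of rank at most $r$.*

*Proof.* We may assume that $0\notin\mathcal A$. By Section 2.2 we have $\nu_i\ge t+i$, so
$$r+1+\nu_1+\dots+\nu_r\ge\binom{r+2}{2}+rt,$$
and (1.2.1) holds. The exceptional case of Theorem 1.2 would force $\operatorname{codim}\mathcal A=\binom{r+2}{2}+rt$ and $\nu_i=t+i$ for $i\le r$, and hence $n=r+2t+1$. □

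For instance, for $r=t=10$ and $n\neq31$ the theorem allows 166 equations. Theorem 1.1 allows 66, and the bound $r\nu_1+1$ with $\nu_1=11$ allows 111. The next example shows that the term $rt$ is correct up to an error independent of $r$.

**(2.4) Example.** Let $r,t\ge0$, $a=r+t+1$, $\ell\ge t+2$ and $n=a\ell$. Denote the diagonal $a\times a$ blocks of $X\in Sym_n$ by $X_1,\dots,X_\ell$, and define $\mathcal A$ by
$$X_1+\dots+X_\ell=I,\qquad \operatorname{tr}X_1=r+1.$$
These equations are independent, so
$$\operatorname{codim}\mathcal A=\binom{a+1}{2}+1=\binom{r+2}{2}+rt+\binom{t+2}{2}.$$
The set $\mathcal K_n\cap\mathcal A$ is non-empty: take a projection of rank $r+1$ for $X_1$, put $X_2=I-X_1$, and let all other entries vanish. It is bounded, since $\operatorname{tr}X=a$ on $\mathcal A$. For each of its points the eigenvalues of $X_1$ lie in $[0,1]$, so $\operatorname{rank}X\ge\operatorname{rank}X_1\ge r+1$.

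The space $\mathcal A^\perp$ consists of the block diagonal matrices
$$Q=\Big(D-\frac{\operatorname{tr}D}{r+1}\,I\Big)\oplus D\oplus\dots\oplus D,\qquad D\in Sym_a.$$
If $D$ is not positive definite, then $\nu(Q)\ge\ell-1\ge t+1$. If $D$ is positive definite, at most $r$ of its eigenvalues exceed $\operatorname{tr}D/(r+1)$, and the first block gives $\nu(Q)\ge a-r=t+1$. Thus $\mathcal A$ is $t$-flexible, and the bound in Theorem 2.3 cannot be raised by $\binom{t+2}{2}$.

Now let $r\ge1$ and use the construction with $r-1$ in place of $r$ and with $\ell$ large. We get a $t$-flexible space of codimension
$$\binom{r+2}{2}+rt+\binom{t+1}{2}-r$$
in which all positive semidefinite matrices have rank at least $r$. Therefore *the rank bound of Theorem 2.3 is best possible whenever $r\ge\binom{t+1}{2}$.*

Theorem 1.2 itself is exactly sharp for three families of index sequences.

**(2.5) Example.** Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $d=1,2$ or $4$. Let $N\ge r+1$, and identify $\mathbb F^N$ with $\mathbb R^n$, $n=dN$. The rule $h(xx^T)=xx^*$ defines a trace-preserving linear map $h$ from $Sym_n$ onto the Hermitian $N\times N$ matrices over $\mathbb F$.

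Define $\mathcal A$ by requiring that $\operatorname{tr}X=N$ and that the upper left $(r+1)\times(r+1)$ block of $h(X)$ be the identity. Then $\mathcal K_n\cap\mathcal A$ is non-empty and bounded. It has no point of rank at most $r$, because a sum of $r$ matrices $xx^*$ has rank at most $r$ over $\mathbb F$.

The space $\mathcal A^\perp$ consists of the matrices of the real quadratic forms $x^*Hx$, where $H=D\oplus cI$ is Hermitian, $D$ has size $r+1$, and $\operatorname{tr}H=0$. Hence $\nu_i=di$ for $i\le r$, and the right-hand side of (1.2.1) is $r+1+d\binom{r+1}{2}$.

For $N=r+1$ the trace equation is redundant and $\operatorname{codim}\mathcal A$ equals this number, so the exceptional case of Theorem 1.2 does occur. For every $N>r+1$ the codimension is larger by exactly one, so (1.2.1) cannot be relaxed.

**Open questions.** For $t\ge1$ we have not determined the exact largest codimension in Theorem 2.3 for general $r$. The condition $n\ne r+2t+1$ is needed for $t=0$, and for $r=1$ with $t=1,3$, by Example 2.5. We do not know whether it is ever needed when $r\ge2$ and $t\ge1$. Our proof gives no efficient way to find the low-rank matrix.

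## 3. Proof

The proof is topological. All spaces below are locally closed subsets of Euclidean spaces. By $H^q(Z)$ we mean sheaf cohomology *with compact supports* and coefficients in $\mathbb Z/2$. We call $Z$ *acyclic* if $H^q(Z)=0$ for all $q$. In particular, the empty set is acyclic.

**(3.1) Cohomology with compact supports.** We use the following standard facts, see [Iversen 1986] and [Bredon 1997].

(a) If $U$ is open in $Z$, there is an exact sequence
$$\dots\to H^q(U)\to H^q(Z)\to H^q(Z\setminus U)\to H^{q+1}(U)\to\dots$$

(b) If $V$ is the total space of a real vector bundle of rank $e$ over $Z$, then $H^{q+e}(V)\cong H^q(Z)$. This is the Thom isomorphism.

(c) If all fibers of a continuous map $Z\to Y$ are acyclic, then so is $Z$. This follows from the Leray spectral sequence with compact supports; the map need not be proper.

(d) One has $H^0(Z)\ne0$ if and only if $Z$ has a non-empty compact open subset. If $Z\subset\mathbb R^m$, then $H^q(Z)=0$ unless $0\le q\le m$. If $Z$ is non-empty and open in $\mathbb R^m$, then $H^m(Z)\ne0$. If it is also convex, then $H^q(Z)=0$ for $q\neq m$, and $H^m(Z)\to H^m(\mathbb R^m)=\mathbb Z/2$ is an isomorphism.

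By (a) and (d), if $U\subset Z$ are non-empty open convex subsets of $\mathbb R^m$, then $Z\setminus U$ is acyclic. In particular, a half-open interval is acyclic. By (c) and radial projection, so is a closed solid ellipsoid with its center removed.

Let $r\ge1$, and let $\Gamma\subset Sym_n$ be a non-empty convex set of dimension $m$ which is open in its affine hull. We say that $\Gamma$ *excludes rank $r$* if for every non-zero $X\in\mathcal K_n$ of rank at most $r$ there is a $Q\in\Gamma$ with $\operatorname{tr}(QX)>0$. Put
$$\Gamma_j=\{Q\in\Gamma:\ \nu(Q)=j\},\qquad \Sigma=\{(j,q):\ H^q(\Gamma_j)\ne0\}.$$
The sets $\{\nu\le j\}$ are open, so each $\Gamma_j$ is locally closed. The set $\Sigma$ lies in $\{0,\dots,n\}\times\{0,\dots,m\}$. For an integer $p\ge 0$, the *$p$-weight* of a point $(j,q)$ is $q+pj$.

**(3.2) Lemma.** *Let $\Gamma$ exclude rank $r$, and let $0\le p\le r$.*

*(1) The set $\Sigma$ contains a point of $p$-weight $m$.*

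*(2) Let $(j,q)\in\Sigma$ have $p$-weight $w\ne m$. Then $\Sigma$ contains either a point $(j',q')$ of $p$-weight $w+1$ with $j'<j$, or a point $(j',q')$ of $p$-weight $w-1$ with $j'>j$.*

*Proof.* For $x=(x_1,\dots,x_p)\in(\mathbb R^n)^p$, write $Q[x]=\sum_i x_i^TQx_i$, and let
$$E=\{(Q,x)\in\Gamma\times(\mathbb R^n)^p:\ Q[x]\le0\}.$$
For $p=0$ this is just $\Gamma$. We study $E$ through its two projections.

If $x\ne0$, then $\sum_i x_ix_i^T$ is a non-zero positive semidefinite matrix of rank at most $r$. Hence $\{Q\in\Gamma:Q[x]>0\}$ is a non-empty open convex subset of $\Gamma$. Its complement, which is the fiber of $E$ over $x$, is therefore acyclic. By 3.1(c), the open part of $E$ where $x\ne0$ is acyclic. The remaining part is $\Gamma\times\{0\}$, so $H^*(E)\cong H^*(\Gamma)$. Thus
$$H^w(E)\ne0\quad\text{if and only if}\quad w=m.\tag{3.2.1}$$

For an interval $J$ of integers, let $E(J)$ be the part of $E$ where $\nu(Q)\in J$. We abbreviate such sets as $E(j)$, $E(\le j)$, and so on. Let $N(Q)$ be the span of the eigenvectors of $Q$ with non-positive eigenvalues. On $\Gamma_j$ the $j$ smallest eigenvalues are strictly smaller than the others, so $N(Q)$ varies continuously there. Consequently
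$$V=\{(Q,x):\ Q\in\Gamma_j,\ x\in N(Q)^p\}$$
is a closed subset of $E(j)$ and a vector bundle of rank $pj$ over $\Gamma_j$.

The fiber of $E(j)\setminus V$ over $Q$ consists of the sums $y+z$ with
$$y\in N(Q)^p,\qquad 0\ne z\in\big(N(Q)^\perp\big)^p,\qquad Q[z]\le-Q[y].$$
The form $Q[z]$ is positive definite. So for fixed $y$, the set of admissible $z$ is either empty or a closed solid ellipsoid without its center. Applying 3.1(c) twice, we see that $E(j)\setminus V$ is acyclic. By 3.1(a) and (b),
$$H^w(E(j))\cong H^{w-pj}(\Gamma_j).\tag{3.2.2}$$

Removing the largest element of $J$ repeatedly and using 3.1(a) and (3.2.2), we obtain
$$H^w(E(J))=0\quad\text{if $\Sigma$ has no point $(j,q)$ of $p$-weight $w$ with $j\in J$.}\tag{3.2.3}$$
Together with (3.2.1), this proves (1).

To prove (2), assume that neither point exists. Then $H^{w+1}(E(<j))=0$ and $H^{w-1}(E(>j))=0$ by (3.2.3). Consider the exact sequences
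$$H^w(E(\le j))\to H^w(E(j))\to H^{w+1}(E(<j)),$$
$$H^{w-1}(E(>j))\to H^w(E(\le j))\to H^w(E).$$
By (3.2.2), $H^w(E(j))\ne0$. The first sequence gives $H^w(E(\le j))\ne0$, and then the second gives $H^w(E)\ne0$. This contradicts (3.2.1). □

The same set $\Sigma$ has to satisfy Lemma 3.2 for $r+1$ different weights. The main lemma shows that this forces $m$ to be large.

**(3.3) Lemma.** *Let $r\ge1$, and let $\Gamma\subset Sym_n$ be a non-empty relatively open convex set of dimension $m$ which excludes rank $r$ and contains no positive definite matrix. Let $\nu_1<\dots<\nu_k$ be its indices. Then $k\ge r$ and*
$$m\ \ge\ r+\nu_1+\dots+\nu_r.\tag{3.3.1}$$
*If $\Gamma$ is a linear subspace and equality holds, then $k=r$ and $rn=2(\nu_1+\dots+\nu_r)$.*

*Proof.* Since $\Gamma$ contains no positive definite matrix, $j\ge1$ for all $(j,q)\in\Sigma$.

*Step 1: the inequality.* For $0\le p\le r$, let $a_p$ be the smallest $p$-weight on $\Sigma$. Among the points attaining it, let $(j_p,q_p)$ be the one with the smallest first coordinate. By Lemma 3.2(1), we have $0\le a_p\le m$.

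Let $1\le p\le r$. The $(p-1)$-weight of $(j_p,q_p)$ is $w=a_p-j_p<m$. We claim that
$$\Sigma\ \text{ has no point $(j',q')$ of $(p-1)$-weight $w+1$ with $j'<j_p$.}\tag{3.3.2}$$
Indeed, such a point would have $p$-weight $w+1+j'\le a_p$, contrary to the choice of $(j_p,q_p)$. By Lemma 3.2(2), applied with $p-1$, the set $\Sigma$ must then contain a point of $(p-1)$-weight $w-1$. Hence
$$a_p\ \ge\ a_{p-1}+j_p+1.\tag{3.3.3}$$

On the other hand, the $p$-weight of $(j_{p-1},q_{p-1})$ is $a_{p-1}+j_{p-1}$, and this is at least $a_p$. Comparing with (3.3.3), we get $j_{p-1}>j_p$. Thus
$$j_r<\dots<j_1<j_0\le n.$$
All these numbers are values of $\nu$ on $\Gamma$. So $k\ge r$ and $j_p\ge\nu_{r+1-p}$ for $1\le p\le r$. Summing (3.3.3), we conclude that
$$m\ \ge\ a_r\ \ge\ a_0+\sum_{p=1}^r(j_p+1)\ \ge\ r+\nu_1+\dots+\nu_r.\tag{3.3.4}$$

For the rest of the proof, $\Gamma$ is a linear subspace and (3.3.1) is an equality.

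*Step 2: the number of indices.* Equality throughout (3.3.4) gives $a_0=0$, $j_1=\nu_r$ and $a_1=j_1+1$. Hence $q_1=1$, that is, $H^1(\Gamma_{\nu_r})\ne0$.

By (3.3.2) with $p=1$, the set $\Sigma$ has no point $(j',2)$ with $j'<\nu_r$. So $H^2(\{Q\in\Gamma:\nu(Q)<\nu_r\})=0$, by (3.2.3) with $p=0$. It follows from 3.1(a) that the open set
$$U=\{Q\in\Gamma:\ \nu(Q)\le\nu_r\}$$
has $H^1(U)\ne0$. Since $m\ge2$, we have $H^1(\Gamma)=0$, and 3.1(a) now gives $H^0(\Gamma\setminus U)\ne0$.

The set $\Gamma\setminus U$ contains $0$ and is invariant under positive scaling, so it is connected. By 3.1(d) it is compact, and therefore it equals $\{0\}$. Thus $k=r$, and $(n,0)$ is the only point of $\Sigma$ whose first coordinate exceeds $\nu_r$.

*Step 3: the value of $n$.* For $1\le p\le r$, let $b_p$ be the largest $p$-weight on $\Sigma$, and let $l_p$ be the largest first coordinate of a point attaining it. The set $\Gamma_{\nu_1}$ is non-empty and open in $\Gamma$, so $(\nu_1,m)\in\Sigma$ and $b_p>m$. No point has $p$-weight $b_p+1$. Lemma 3.2(2) therefore provides a point $P_p\in\Sigma$ of $p$-weight $b_p-1$ with first coordinate larger than $l_p$. In particular, $l_p<n$.

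Let $p<r$. The $(p+1)$-weight of $P_p$ is at least $b_p+l_p$, while every point with first coordinate at most $l_p$ has $(p+1)$-weight at most $b_p+l_p$. Hence $l_{p+1}>l_p$. Since $k=r$, it follows that $l_p=\nu_p$ for all $p=1,\dots,r$. In particular, $b_1=m+\nu_1$.

Again let $p<r$. The first coordinate of $P_p$ is at least $\nu_{p+1}$, so $b_{p+1}\ge b_p-1+\nu_{p+1}$. Conversely, $b_{p+1}$ is attained at a point with first coordinate $\nu_{p+1}>l_p$, and such a point has $p$-weight at most $b_p-1$. Therefore
$$b_{p+1}=b_p-1+\nu_{p+1}.$$
Finally, $P_r=(n,0)$ by Step 2. Computing its $r$-weight, we get
$$rn=b_r-1=m+\nu_1+\dots+\nu_r-r=2(\nu_1+\dots+\nu_r).\qquad\square$$

*Proof of Theorem 1.2.* Assume that $\mathcal K_n\cap\mathcal A$ has no matrix of rank at most $r$. Then $0\notin\mathcal A$. The subspace $\Gamma=\mathcal A^\perp$ is orthogonal to a non-zero element of $\mathcal K_n$, so it contains no positive definite matrix.

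By Section 2.1, no non-zero $X\in\mathcal K_n$ of rank at most $r$ is orthogonal to $\Gamma$. Since $\Gamma=-\Gamma$, this means that $\Gamma$ excludes rank $r$. Lemma 3.3 gives $k\ge r$ and
$$\operatorname{codim}\mathcal A=\dim\Gamma+1\ge r+1+\nu_1+\dots+\nu_r.$$
So (1.2.1) is an equality, and the last assertion of Lemma 3.3 puts us in the exceptional case. □

*Remark.* Lemma 3.3 also extends Theorem 1.1(a), where $\mathcal K_n\cap\mathcal A$ may be unbounded. Let $\mathcal A$ be $t$-flexible, and assume that the matrices in the definition of flexibility can all be chosen with trace at most some fixed $R>0$. Then, for every $n$ and $r\ge1$, the inequality $\operatorname{codim}\mathcal A<\binom{r+2}{2}+rt$ guarantees a matrix of rank at most $r$ in $\mathcal K_n\cap\mathcal A$.

To see this, we may assume that $0\notin\mathcal A$. Choose $F\in Sym_n$ with $\operatorname{tr}(FX)=1$ on $\mathcal A$, and let $\Gamma=I-RF+\mathcal A^\perp$. For $Q\in\Gamma$ we have $\operatorname{tr}(QX)\le0$ at all the chosen matrices, so $\nu(Q)\ge t+1$, as in Section 2.2. The dimension of $\Gamma$ is $\operatorname{codim}\mathcal A-1$, which is too small for (3.3.1). Hence some non-zero $X\in\mathcal K_n$ of rank at most $r$ satisfies $\operatorname{tr}(QX)\le0$ for all $Q\in\Gamma$. This $X$ is orthogonal to $\mathcal A^\perp$ and has $R\operatorname{tr}(FX)\ge\operatorname{tr}X>0$. Thus $X/\operatorname{tr}(FX)\in\mathcal A$.

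## 4. Consequences in Matrix Theory

Throughout this section, $r\ge1$ and $1\le s\le n$. The case $s=1$ of the first statement is Bohnenblust's theorem, see [Friedland and Loewy 1976] and [Au-Yeung and Poon 1979].

**(4.1) Theorem.** *Let $\mathcal U\subset Sym_n$ be a linear subspace with $\dim\mathcal U\le rs+\binom{r+1}{2}$. In the case of equality, assume that $n\ne r+2s-1$. If the system*
$$\sum_{i=1}^r x_i^TQx_i=0\qquad(Q\in\mathcal U)$$
*has only the zero solution $x_1=\dots=x_r=0$ in $\mathbb R^n$, then some matrix in $\mathcal U$ has at least $n-s+1$ positive eigenvalues.*

*Proof.* The subspace $\mathcal U$ excludes rank $r$. If the conclusion fails, then $\nu\ge s$ on $\mathcal U$, so $\nu_i\ge s+i-1$. Lemma 3.3 gives $\dim\mathcal U\ge rs+\binom{r+1}{2}$, with equality only if $n=r+2s-1$. This is a contradiction. □

Let $\lambda_s(Q)$ denote the $s$-th largest eigenvalue of $Q$. For $Q_1,\dots,Q_m\in Sym_n$, put $\phi(x)=(x^TQ_1x,\dots,x^TQ_mx)$, and let $\mathbb S^{n-1}\subset\mathbb R^n$ be the unit sphere.

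**(4.2) Theorem.** *Let $m\le rs+\binom{r+1}{2}$. In the case of equality, assume that $n\ne r+2s-1$. Let $y=(\eta_1,\dots,\eta_m)$ satisfy*
$$c_1\eta_1+\dots+c_m\eta_m\le\lambda_s(c_1Q_1+\dots+c_mQ_m)\qquad\text{for all }c\in\mathbb R^m.$$
*Then $y$ is a convex combination of at most $r$ points of $\phi(\mathbb S^{n-1})$.*

*Proof.* Let $\mathcal U$ be the span of the matrices $Q_l-\eta_lI$. Every matrix in $\mathcal U$ has at least $s$ non-negative eigenvalues. As $\mathcal U=-\mathcal U$, it also has at least $s$ non-positive ones. So the system in Theorem 4.1 has a non-zero solution, which we scale to have $\sum_i\|x_i\|^2=1$. Then
$$y=\sum_{i:\,x_i\ne0}\|x_i\|^2\,\phi\big(x_i/\|x_i\|\big).\qquad\square$$

For $s=1$ the condition on $y$ describes $\operatorname{conv}\phi(\mathbb S^{n-1})$, and we recover the theorem of [Au-Yeung and Poon 1979]. For larger $s$, the theorem says that points lying deeper in the convex hull need fewer terms.

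The last statement concerns inequalities and has no exceptional value of $n$. For $r=s=1$ it is a form of the lemma of [Yuan 1990].

**(4.3) Theorem.** *Let $1\le m\le rs+\binom{r+1}{2}$, and assume that every convex combination of $Q_1,\dots,Q_m\in Sym_n$ has at least $s$ non-positive eigenvalues. Then some non-zero $X\in\mathcal K_n$ of rank at most $r$ satisfies $\operatorname{tr}(Q_lX)\le0$ for $l=1,\dots,m$.*

*Proof.* Otherwise, by continuity, the relative interior $\Gamma$ of $\operatorname{conv}\{Q_1,\dots,Q_m\}$ excludes rank $r$. Its indices satisfy $\nu_i\ge s+i-1$. Lemma 3.3 then gives $m-1\ge\dim\Gamma\ge rs+\binom{r+1}{2}$, a contradiction. □

## References

[Agrachev 1990] A.A. Agrachev, Topology of quadratic maps and Hessians of smooth maps, *Journal of Soviet Mathematics* **49** (1990), 990–1013.

[Agrachev and Lerario 2012] A. Agrachev and A. Lerario, Systems of quadratic inequalities, *Proceedings of the London Mathematical Society* **105** (2012), 622–660. Numbering as in arXiv:1012.5731.

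[Ai, Huang and Zhang 2008] W. Ai, Y. Huang and S. Zhang, On the low rank solutions for linear matrix inequalities, *Mathematics of Operations Research* **33** (2008), 965–975.

[Au-Yeung and Poon 1979] Y.H. Au-Yeung and Y.T. Poon, A remark on the convexity and positive definiteness concerning Hermitian matrices, *Southeast Asian Bulletin of Mathematics* **3** (1979), 85–92.

[Barvinok 1995] A. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete & Computational Geometry* **13** (1995), 189–202.

[Barvinok 2001] A. Barvinok, A remark on the rank of positive semidefinite matrices subject to affine constraints, *Discrete & Computational Geometry* **25** (2001), 23–31.

[Barvinok and Rudelson 2022] A. Barvinok and M. Rudelson, When a system of real quadratic equations has a solution, *Advances in Mathematics* **403** (2022), 108391.

[Boumal, Voroninski and Bandeira 2020] N. Boumal, V. Voroninski and A.S. Bandeira, Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, *Communications on Pure and Applied Mathematics* **73** (2020), 581–608.

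[Bredon 1997] G.E. Bredon, *Sheaf Theory*, second edition, Graduate Texts in Mathematics **170**, Springer-Verlag, New York, 1997.

[Friedland and Loewy 1976] S. Friedland and R. Loewy, Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue, *Pacific Journal of Mathematics* **62** (1976), 389–399.

[Im and Wolkowicz 2021] J. Im and H. Wolkowicz, A strengthened Barvinok–Pataki bound on SDP rank, *Operations Research Letters* **49** (2021), 837–841.

[Iversen 1986] B. Iversen, *Cohomology of Sheaves*, Universitext, Springer-Verlag, Berlin, 1986.

[Pataki 1998] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Mathematics of Operations Research* **23** (1998), 339–358.

[Yuan 1990] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Mathematical Programming* **47** (1990), 53–63.
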